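# How noisy can a weighted mean of Poisson-sampled data be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted mean of measurements taken at Poisson positions returns, on average, the true field smoothed with an effective weight. This weight defines an effective number of objects $\mathcal N_{\rm eff}$. We ask how noisy a map with a given $\mathcal N_{\rm eff}$ can be. For non-negative weight functions, arbitrary densities, and uncorrelated errors of equal variance $\sigma^2$, we find the exact upper envelope of the measurement variance $T_\sigma$ at a point of the map. We show that (1) for $\mathcal N_{\rm eff}\ge2$ the worst case, reached as a limit, is a top-hat average that uses the nearest object whenever the top-hat is empty; (2) $T_\sigma\le 2\sigma^2/\mathcal N_{\rm eff}$; (3) $\sigma^2/T_\sigma$ falls short of $\mathcal N_{\rm eff}$ by at most an explicit universal constant, numerically $1.27$; and (4) the sampling variance for a bounded field is at most its squared range divided by $\mathcal N_{\rm eff}$. None of these constants can be improved.

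## 1. Introduction

Many astronomical fields, such as extinction or gravitational shear, can be measured only where a star or a galaxy happens to lie. A map is then usually built from local weighted means. If $\hat f_n$ is the measurement of the field $f$ at $\vec\theta_n$, and $w\ge0$ is the weight function attached to a given point of the map, the value at that point is

$$
\tilde f=\sum_n a_n\hat f_n ,\qquad a_n=\frac{w(\vec\theta_n)}{y},\qquad y=\sum_n w(\vec\theta_n). \tag{1}
$$

This is the estimator of Nadaraya (1964), Watson (1964), and Shepard (1968).

Lombardi & Schneider (2001, hereafter LS01) calculated its expectation for Poisson positions of density $\rho$. They found that $f$ is smoothed with an *effective weight* $w_{\rm eff}$, broader than $w$, and they measured its breadth by an *effective number of objects*. In the conventions of Lombardi & Schneider (2003, hereafter LS03),

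$$
\langle\tilde f\rangle=\int f\,w_{\rm eff}\,\rho\,{\rm d}^2\theta ,\qquad 
\frac1{\mathcal N_{\rm eff}}=(1-P_0)\int w_{\rm eff}^2\,\rho\,{\rm d}^2\theta . \tag{2}
$$

Here $P_0$ is the probability that $y=0$, and such configurations are discarded. For constant $\rho$ and $P_0=0$, this $\mathcal N_{\rm eff}$ is the one of LS01.

The number $\mathcal N_{\rm eff}$ is defined through the *mean* map alone. Its name, however, suggests that the map is as precise as an average of $\mathcal N_{\rm eff}$ measurements. Is this true?

Lombardi & Schneider (2002, hereafter LS02) split the variance of $\tilde f$ into a measurement term $T_\sigma$ and a Poisson term $T_{\rm P}$, and gave integral formulae for both. Lombardi (2002) extended this analysis to other linear interpolators. The general limits obtained in LS02 and LS03 are

$$
\sigma^2/\mathcal N_{\rm eff}\le T_\sigma\le\sigma^2 , \tag{3}
$$

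where $\sigma^2$ is the variance of one measurement. For a fixed square-integrable weight, the lower limit is approached at high density. At a given $\mathcal N_{\rm eff}$, however, Eq. (3) leaves open that some weight is as noisy as a single object.

A related question arises in importance sampling, where the usual effective sample size rests on approximations (see Elvira et al. 2022). Rigorous error bounds exist there (Agapiou et al. 2017), but they involve the second moment of the original weight. This moment can be arbitrarily large, or infinite, at a given $\mathcal N_{\rm eff}$.

In this paper we find the best possible upper limit. For a Poisson variable $N$ of mean $m\ge0$, let

$$
T_*(m)=\Big\langle\frac1{\max(N,1)}\Big\rangle ,\qquad 
R_*(m)=\frac{(1-{\rm e}^{-m})^2}{m}+\frac{{\rm e}^{-2m}}2 . \tag{4}
$$

These functions decrease strictly to zero from $T_*(0)=1$ and $R_*(0)=1/2$. We can therefore define a continuous non-decreasing function $F$ by $F(R_*(m))=T_*(m)$, with $F(R)=1$ for $R\ge1/2$. Our main result is that, *for Poisson positions, uncorrelated errors of equal variance, and every non-negative weight with a finite sum $y$,*

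$$
T_\sigma\le\sigma^2F(1/\mathcal N_{\rm eff}), \tag{5}
$$

*and that every point of this curve with $\mathcal N_{\rm eff}>1$ is approached by suitable weights.*

Writing $\mathcal N_\sigma=\sigma^2/T_\sigma$, we deduce that

$$
\mathcal N_{\rm eff}\le2\,\mathcal N_\sigma ,\qquad 
\mathcal N_{\rm eff}-\mathcal N_\sigma\le\delta_*\equiv\max_{m\ge0}\Big[\frac1{R_*(m)}-\frac1{T_*(m)}\Big]. \tag{6}
$$

Numerically, $\delta_*\simeq1.266$. For example, if $\mathcal N_{\rm eff}=10$, the rms measurement error lies between $0.316\,\sigma$ and $0.337\,\sigma$, whatever the weight and the density. For a bounded field we also prove that

$$
T_{\rm P}\le(\sup f-\inf f)^2/\mathcal N_{\rm eff}. \tag{7}
$$

Section 2 fixes the hypotheses and the notation. In Sect. 3 we follow the noise as objects are gradually removed, and in Sect. 4 we use the resulting equations to compare a step weight with the curve (4). Section 5 completes the proof of Eq. (5). Equations (6) and (7), and an improvement of the lower limit in Eq. (3), are derived in Sect. 6. The examples of Sect. 7 show that the bounds are sharp, and Sect. 8 lists the conclusions. Elementary facts about the curve (4) are checked in Appendix A.

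## 2. Definitions and first results

### 2.1. Hypotheses

The positions form a Poisson process with intensity ${\rm d}\mu=\rho(\vec\theta)\,{\rm d}^2\theta$. The density may vary and the field may be finite. The dimension plays no role, except in the examples.

Given the positions, the errors $\hat f_n-f(\vec\theta_n)$ have zero mean and variance $\sigma^2$, and are uncorrelated. The weight is a measurable function with values in $[0,\infty)$ such that

$$
0<\int\min(w,1)\,{\rm d}\mu<\infty . \tag{8}
$$

This is the condition for $y$ to be almost surely finite and not identically zero.

Let $M\le\infty$ be the expected number of objects with $w>0$, so that $P_0={\rm e}^{-M}$. The variances $T_\sigma$ and $T_{\rm P}$ are conditional on $y>0$. From now on, angular brackets denote *unconditional* averages, with $a_n=0$ when $y=0$.

We use the Mecke formula (Last & Penrose 2017, Chap. 4). For a non-negative or integrable function $g$ of a point and of the configuration $\Pi$, it reads

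$$
\Big\langle\sum_n g(\vec\theta_n,\Pi)\Big\rangle=\int\big\langle g(\vec\theta,\Pi\cup\{\vec\theta\})\big\rangle\,{\rm d}\mu . \tag{9}
$$

The analogous formula, with two points added, holds for sums over ordered pairs of distinct objects.

### 2.2. Laplace transforms

Following LS01 and LS03, we set

$$
Q(s)=\int({\rm e}^{-sw}-1)\,{\rm d}\mu ,\qquad Y(s)=\langle{\rm e}^{-sy}\rangle={\rm e}^{Q(s)},\qquad h(s)=-Q'(s)=\int w\,{\rm e}^{-sw}\,{\rm d}\mu . \tag{10}
$$

For $z>0$ we define

$$
\begin{aligned}
c(z)&=\Big\langle\frac1{z+y}\Big\rangle=\int_0^\infty{\rm e}^{-zs}\,Y\,{\rm d}s ,\qquad k(z)=z\,c(z),\\
j(z)&=1-k(z)=\int_0^\infty{\rm e}^{-zs}\,hY\,{\rm d}s .
\end{aligned} \tag{11}
$$

The last equality is an integration by parts, using $Y'=-hY$. It shows that $0<j\le1-P_0$. We put $k(0)=0$.

Equation (9) gives $w_{\rm eff}=k(w)/(1-P_0)$ and $\int k(w)\,{\rm d}\mu=1-P_0$. The two quantities to be compared are

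$$
\begin{aligned}
T_0&=\Big\langle\sum_na_n^2\Big\rangle=\int\Big\langle\Big(\frac w{w+y}\Big)^2\Big\rangle\,{\rm d}\mu=-\int_0^\infty s\,h'\,Y\,{\rm d}s ,\\
R_0&=\int k(w)^2\,{\rm d}\mu=\int\Big\langle\frac w{w+y}\Big\rangle^2\,{\rm d}\mu .
\end{aligned} \tag{12}
$$

Indeed,

$$
\mathcal N_\sigma=(1-P_0)/T_0 ,\qquad\mathcal N_{\rm eff}=(1-P_0)/R_0 . \tag{13}
$$

Clearly $0<R_0\le T_0\le1-P_0$, which is Eq. (3).

The first comparison cannot be reversed point by point. In the wings of a steep weight, the coefficient $w/(w+y)$ is usually close to zero and occasionally close to one, so its mean square greatly exceeds its squared mean.

### 2.3. The reference curve

We will need the following functions of $m>0$:

$$
p={\rm e}^{-m},\quad A=\frac{1-p}m,\quad\lambda_*=1-A,\quad t_*=1-T_*,\quad r_*=\tfrac12-R_* . \tag{14}
$$

As $m$ runs from $0$ to $\infty$, both $\lambda_*$ and $t_*$ run from $0$ to $1$, and $r_*$ runs from $0$ to $1/2$. In Appendix A we verify that

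$$
\lambda_*'=\frac{A-p}m>0,\qquad t_*'=\lambda_*-t_*>0,\qquad r_*'=\lambda_*^2-2r_*=(A-p)^2>0, \tag{15}
$$

and that

$$
\lambda_*r_*'\ge2r_*\lambda_*' ,\qquad\lambda_*t_*'\ge r_*' . \tag{16}
$$

We also verify that the ramp $U_m(\xi)=\max(1-\xi/m,0)$ satisfies

$$
\int_0^\infty U_m\,{\rm e}^{-\xi}\,{\rm d}\xi=\lambda_* ,\qquad\frac12\Big(1+\int_0^\infty U_m^2\,{\rm e}^{-\xi}\,{\rm d}\xi\Big)=\lambda_*+\lambda_*' . \tag{17}
$$

## 3. Thinning

In this section and the next, $w$ is a *step weight*. This means that it takes finitely many positive values $w_i$, on sets of measure $0<\mu_i<\infty$, and vanishes elsewhere. We define

$$
T=T_0+P_0,\qquad R=R_0+\tfrac12P_0^2,\qquad t=1-T,\qquad r=\tfrac12-R . \tag{18}
$$

The added terms are those that would appear if an empty support were replaced by the nearest object outside it. Our aim is to prove that $T\le F(R)$.

Let us keep each object with probability ${\rm e}^{-vw}$, where $v\ge0$, so that heavy objects are removed first. This exponential tilting is a standard tool for normalized random measures (see James et al. 2009). Its effect is

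$$
\mu_i\to\mu_i\,{\rm e}^{-vw_i},\qquad h(s)\to h(s+v),\qquad Y(s)\to Y(s+v)/Y(v). \tag{19}
$$

The expected number of removed objects, $x=-Q(v)$, runs over $[0,M)$. We use $x$ as a time variable and denote ${\rm d}/{\rm d}x$ by a dot.

Two successive thinnings amount to a single one, so it suffices to calculate derivatives at $v=0$. There ${\rm d}x/{\rm d}v=h_0\equiv h(0)$. The resulting equations hold at every $x$, with all quantities evaluated for the thinned process.

We write $k_i=k(w_i)$ and $j_i=j(w_i)$, and set

$$
e_i=(\mu_iw_i/h_0)^{1/2},\qquad J_1=\sum_ie_i^2j_i,\qquad J_2=\sum_ie_i^2j_i^2 . \tag{20}
$$

Note that $\sum_ie_i^2=1$. Equation (19) gives $\partial_vY=(h_0-h)Y$, and hence

$$
\partial_vc(z)=h_0\,c(z)-j(z). \tag{21}
$$

Applying this to $R_0=\sum_i\mu_ik_i^2$, and using $k_i^2+2k_ij_i=1-j_i^2$, we find

$$
\partial_vR_0=2h_0R_0-\sum_i\mu_iw_i(k_i^2+2k_ij_i)=h_0\,(2R_0-1+J_2).
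$$

By Eqs. (12) and (19), the thinned value of $T_0$ is $-Y(v)^{-1}\int_v^\infty(s-v)\,h'Y\,{\rm d}s$. Therefore

$$
\partial_vT_0=h_0T_0+\int_0^\infty h'Y\,{\rm d}s=h_0T_0-\sum_i\mu_iw_ik_i=h_0\,(T_0-1+J_1).
$$

Finally, the thinned value of $P_0$ is ${\rm e}^{x-M}$, so that $\dot P_0=P_0$. Collecting these results, we obtain

$$
\dot t=t-J_1,\qquad\dot r=2r-J_2 . \tag{22}
$$

As $x\to M$ we have $P_0\to1$ and $T_0,R_0\to0$. Thus *both $t$ and $r$ tend to zero at the end of the thinning*.

## 4. The upper envelope

Equations (22) are not a closed system. We control $J_1$ and $J_2$ through the largest eigenvalue of a matrix, and then integrate two differential inequalities backwards from $x=M$.

### 4.1. The largest eigenvalue

Consider the symmetric matrix

$$
B_{il}=h_0\,e_ie_l\,c(w_i+w_l). \tag{23}
$$

By Eq. (11) it is a Gram matrix for the measure $Y\,{\rm d}s$, so it is positive semidefinite. Its entries are positive. By the Perron–Frobenius theorem, its largest eigenvalue $\lambda$ is simple and has a unit eigenvector $\phi$ with positive components. In particular, $\lambda$ is a smooth function of $x$, and $\dot\lambda=\phi\cdot\dot B\phi$.

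Equation (11) also gives $j_i=\sum_l\mu_lw_l\,c(w_i+w_l)$, that is, $(Be)_i=e_ij_i$. Hence $J_1=e\cdot Be$ and $J_2=e\cdot B^2e$. With $\beta=(e\cdot\phi)^2\in(0,1]$, the spectral theorem yields

$$
J_1\le\lambda,\qquad\beta\lambda^2\le J_2\le\lambda J_1 . \tag{24}
$$

Moreover,

$$
\lambda=\frac{\phi\cdot Be}{\phi\cdot e}=\beta^{-1/2}\sum_i\phi_ie_ij_i \tag{25}
$$

is a weighted average of the $j_i$. Thus $0<\lambda\le1-P_0<1$, and $\lambda\to0$ as $x\to M$. We define $m>0$ by $\lambda_*(m)=\lambda$.

### 4.2. Rate of change of the eigenvalue

Let $z=w_i+w_l$. The factor $h_0e_ie_l=(\mu_iw_i\mu_lw_l)^{1/2}$ has logarithmic derivative $-z/2$ with respect to $v$. Using Eq. (21) and $zc(z)=1-j(z)$, we obtain

$$
\dot B_{il}=B_{il}-\tfrac12e_ie_l\,[1+j(w_i+w_l)].
$$

We now change variable from $s$ to $\xi=-Q(s)$, so that $hY\,{\rm d}s={\rm e}^{-\xi}\,{\rm d}\xi$. We define

$$
U(\xi)=\beta^{-1/2}\sum_i\phi_ie_i\,{\rm e}^{-w_is}\qquad(0\le\xi<M),
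$$

and $U(\xi)=0$ for $\xi\ge M$. This function is continuous and non-increasing, with $U(0)=1$. Equations (11) and (25), and the expression for $\dot B$, give

$$
\lambda=\int_0^\infty U\,{\rm e}^{-\xi}\,{\rm d}\xi ,\qquad\dot\lambda=\lambda-\frac\beta2\Big(1+\int_0^\infty U^2\,{\rm e}^{-\xi}\,{\rm d}\xi\Big). \tag{26}
$$

We claim that *$U$ is convex*. For $\xi<M$,

$$
\frac{{\rm d}U}{{\rm d}\xi}=-\frac1{h_0\sqrt\beta}\;\frac{\sum_ib_i\,e_i^2\,{\rm e}^{-w_is}}{\sum_ie_i^2\,{\rm e}^{-w_is}},\qquad 
b_i=\frac{w_i\phi_i}{e_i}=\frac{h_0}\lambda\sum_le_l\phi_l\Big\langle\frac{w_i}{w_i+w_l+y}\Big\rangle .
$$

The second expression for $b_i$ is the eigenvalue equation. It shows that $b_i$ increases with $w_i$. The ratio of sums is a weighted mean of the $b_i$, and its derivative with respect to $s$ is minus the covariance of $b_i$ and $w_i$ under the same weights. That covariance is non-negative, so ${\rm d}U/{\rm d}\xi$ is non-decreasing on $[0,M)$. It is also negative there, so the continuation by zero is convex too.

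We compare $U$ with the ramp $U_m$ by a single-crossing argument (cf. Karlin & Novikoff 1963). The difference $U-U_m$ is convex on $[0,m]$, vanishes at $0$, and is non-negative on $[m,\infty)$. There is thus a point $\xi_0$ such that $U\le U_m$ before $\xi_0$ and $U\ge U_m$ after it. Since $U+U_m$ is non-increasing,

$$
\int_0^\infty(U^2-U_m^2)\,{\rm e}^{-\xi}\,{\rm d}\xi\le\big[U(\xi_0)+U_m(\xi_0)\big]\int_0^\infty(U-U_m)\,{\rm e}^{-\xi}\,{\rm d}\xi=0 .
$$

The last integral vanishes because $\lambda=\lambda_*(m)$. Equations (17) and (26) now give

$$
\dot\lambda\ge(1-\beta)\,\lambda-\beta\,\lambda_*'(m). \tag{27}
$$

### 4.3. From the eigenvalue to the effective number

Let $Z=r-r_*(m)$, with the starred functions evaluated at $m=m(x)$. Equations (22), (24), and (27) imply

$$
\dot Z=2r-J_2-\frac{r_*'}{\lambda_*'}\,\dot\lambda\le2r-\beta\,(\lambda_*^2-r_*')-(1-\beta)\,\frac{\lambda_*r_*'}{\lambda_*'} .
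$$

By Eq. (15), $\lambda_*^2-r_*'=2r_*$. By Eq. (16), $\lambda_*r_*'/\lambda_*'\ge2r_*$. Hence $\dot Z\le2Z$, and ${\rm e}^{-2x}Z$ is non-increasing.

As $x\to M$, both $r$ and $m$ tend to zero, and so does $Z$. It follows that $Z\ge0$ at all earlier times:

$$
r\ge r_*(m)>0 . \tag{28}
$$

### 4.4. From the effective number to the noise

We now know that $0<r<1/2$, so we can define $\bar m>0$ by $r_*(\bar m)=r$. In this subsection the starred functions are evaluated at $\bar m$.

Equation (28) says that $m\le\bar m$, that is, $\lambda\le\lambda_*$. Equation (24) then gives

$$
\lambda_*^2-J_2\ge\lambda_*(\lambda_*-J_1)\ge0 .
$$

From Eqs. (15) and (22) we have $r_*'\,\dot{\bar m}=\lambda_*^2-J_2-r_*'$. For $W=t-t_*(\bar m)$ we therefore find

$$
\begin{aligned}
\dot W&=t-J_1+t_*'-\frac{t_*'}{r_*'}\,(\lambda_*^2-J_2)\\
&\le W-(\lambda_*-J_1)\Big(\frac{\lambda_*t_*'}{r_*'}-1\Big)\le W .
\end{aligned}
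$$

Here we have used $t+t_*'=W+\lambda_*$ and the second inequality of Eq. (16).

Thus ${\rm e}^{-x}W$ is non-increasing. It tends to zero as $x\to M$, so $W\ge0$. Since $R=R_*(\bar m)$, we have proved that every step weight satisfies

$$
R\le\tfrac12,\qquad T\le F(R). \tag{29}
$$

## 5. General and vanishing weights

Let $w$ satisfy Eq. (8). The functions $w_\ell=\min(\ell,\,2^{-\ell}\lfloor2^\ell w\rfloor)$ increase to $w$, and for large $\ell$ they are step weights. Their values of $P_0$ converge to that of $w$.

The sums $\sum_nw_\ell(\vec\theta_n)$ and $\sum_nw_\ell(\vec\theta_n)^2$ converge almost surely to the corresponding finite sums for $w$. Hence $T_0$ converges, by bounded convergence.

For the same reason, the mean coefficients $k(w)$, regarded as functions of $\vec\theta$, converge pointwise. Their integrals $1-P_0$ also converge, so Scheffé's lemma gives convergence in $L^1(\mu)$. These functions lie between $0$ and $1$, so $R_0$ converges as well. Equation (29) therefore holds for $w$.

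If $P_0=0$, then $T=1/\mathcal N_\sigma$ and $R=1/\mathcal N_{\rm eff}$, and Eq. (5) is proved. In this case $\mathcal N_{\rm eff}\ge2$.

If $P_0>0$, Eqs. (13) and (18) give

$$
T=\frac{1-P_0}{\mathcal N_\sigma}+P_0,\qquad R=\frac{1-P_0}{\mathcal N_{\rm eff}}+P_0\,\frac{P_0}2 .
$$

Since $\mathcal N_\sigma\ge1$, we have $T\ge1/\mathcal N_\sigma$. The Cauchy–Schwarz inequality on the support gives $R_0\ge(1-P_0)^2/M$. Hence $1/\mathcal N_{\rm eff}\ge(1-{\rm e}^{-M})/M\ge P_0$, and so $R\le1/\mathcal N_{\rm eff}$. We conclude that

$$
1/\mathcal N_\sigma\le T\le F(R)\le F(1/\mathcal N_{\rm eff}).
$$

This proves Eq. (5) in all cases.

## 6. Properties

### 6.1. The factor two

Let $D=2R_*-T_*=t_*-2r_*$, so that $D(0)=0$. By Eq. (15),

$$
D'+D=\lambda_*-\lambda_*^2-r_*'=A(1-A)-(A-p)^2 .
$$

This is non-negative, because $0\le A-p\le\min(A,1-A)$ (see Appendix A). Hence $D\ge0$, and $F(R)\le2R$ for all $R$. Equation (5) then gives the first part of Eq. (6).

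### 6.2. The number of objects lost

The function $\delta(m)=1/R_*-1/T_*$ is continuous, and $\delta(0)=1$. In terms of the exponential integral and Euler's constant $\gamma$,

$$
T_*(m)={\rm e}^{-m}\big[1+{\rm Ei}(m)-\gamma-\ln m\big]=\frac1m+\frac1{m^2}+\frac2{m^3}+O(m^{-4}).
$$

Thus $\delta(m)=1+1/m+O(m^{-2})$ at large $m$, and the maximum $\delta_*$ exists.

If $\mathcal N_{\rm eff}=1/R_*(m)\ge2$, Eq. (5) reads $\mathcal N_{\rm eff}-\mathcal N_\sigma\le\delta(m)$. If $\mathcal N_{\rm eff}<2$, the difference is smaller than one. This proves the second part of Eq. (6). The decimal value of $\delta_*$ comes from numerical evaluation of $\delta(m)$ (Table 1). Appendix A gives a proof, without numerics, that $\delta_*\le2$.

**Table 1.** The infimum $1/T_*$ of $\mathcal N_\sigma$ at $\mathcal N_{\rm eff}=1/R_*$.

| $m$ | $1/R_*$ | $1/T_*$ | $\delta(m)$ |
|---|---|---|---|
| 0 | 2.000 | 1.000 | 1.000 |
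| 1 | 2.140 | 1.173 | 0.967 |
| 2 | 2.611 | 1.578 | 1.034 |
| 3 | 3.309 | 2.170 | 1.139 |
| 4 | 4.148 | 2.925 | 1.223 |
| 5 | 5.067 | 3.806 | 1.262 |
| 5.5 | 5.545 | 4.279 | 1.266 |
| 6 | 6.030 | 4.767 | 1.262 |
| 8 | 8.005 | 6.795 | 1.211 |
| 10 | 10.001 | 8.845 | 1.156 |
| 20 | 20.000 | 18.940 | 1.060 |

The bound can be used without calculating $w_{\rm eff}$. For a weight with $\int w\,{\rm d}\mu=1$, define $\mathcal N$ by $1/\mathcal N=(1-P_0)\int w^2\,{\rm d}\mu$. It is known that $\mathcal N\le\mathcal N_{\rm eff}$ (LS01, Sect. 5.3; LS03, Eq. 36). Hence $T_\sigma\le\sigma^2/(\mathcal N-\delta_*)$ whenever $\mathcal N>\delta_*$.

### 6.3. A lower limit

Let $G$ be a square-integrable function of a Poisson process, and let $\Delta_\theta G$ be its change when an object is added at $\vec\theta$. Then ${\rm Var}\,G\ge\int\langle\Delta_\theta G\rangle^2\,{\rm d}\mu$; the right-hand side is the first term of the variance expansion of Last & Penrose (2011).

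We apply this to $G=z/(z+y)$ in Eq. (12), and find

$$
T_0-R_0\ge\iint K(w,w')^2\,{\rm d}\mu\,{\rm d}\mu',\qquad K(z,z')=\Big\langle\frac{zz'}{(z+y)(z+z'+y)}\Big\rangle ,
$$

where $w'$ is the weight at the second integration point. Now

$$
K(z,z')+K(z',z)=\Big\langle\frac z{z+y}\;\frac{z'}{z'+y}\;\frac{z+z'+2y}{z+z'+y}\Big\rangle\ge k(z)\,k(z').
$$

Indeed, the third factor is at least one, and the first two are decreasing functions of $y$ and hence have non-negative covariance. Symmetrizing the double integral gives $T_0-R_0\ge R_0^2/4$, that is,

$$
\frac{T_\sigma}{\sigma^2}\ge\frac1{\mathcal N_{\rm eff}}+\frac{1-P_0}{4\,\mathcal N_{\rm eff}^2}. \tag{30}
$$

### 6.4. Poisson noise

The term $T_{\rm P}$ is the variance of $g=\sum_na_nf(\vec\theta_n)$ given $y>0$. To prove Eq. (7), we may shift and rescale $f$ so that $0\le f\le1$. If $\bar g$ is the conditional mean of $g$, then

$$
(1-P_0)\,T_{\rm P}=(1-P_0)\,\bar g(1-\bar g)-\langle g(1-g)\rangle .
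$$

Let $h_1(s)=\int fw\,{\rm e}^{-sw}\,{\rm d}\mu$ and $h_2=h-h_1$. Both functions are non-negative and non-increasing, and

$$
\int_0^\infty h_1Y\,{\rm d}s=(1-P_0)\,\bar g,\qquad\int_0^\infty h_2Y\,{\rm d}s=(1-P_0)(1-\bar g).
$$

We have $g(1-g)\ge\sum_{n\ne l}a_na_lf(\vec\theta_n)[1-f(\vec\theta_l)]$. The two-point Mecke formula then gives

$$
\langle g(1-g)\rangle\ge\iint h_1(s+s')\,h_2(s+s')\,Y(s+s')\,{\rm d}s\,{\rm d}s' .
$$

Since $Q$ is convex and $Q(0)=0$, we also have $Y(s+s')\ge Y(s)Y(s')$. Combining these relations,

$$
(1-P_0)\,T_{\rm P}\le\frac{P_0(1-P_0)}4+\iint\big[h_1(s)h_2(s')-h_1(s+s')h_2(s+s')\big]\,Y(s)Y(s')\,{\rm d}s\,{\rm d}s' .
$$

The square bracket is at most

$$
[h_1(s)-h_1(s+s')]\,h(s')+[h_2(s')-h_2(s+s')]\,h(s).
$$

After exchanging $s$ and $s'$ in the second term, the double integral is bounded by

$$
\iint[h(s)-h(s+s')]\,h(s')\,Y(s)Y(s')\,{\rm d}s\,{\rm d}s'=\int k(w)\,[k(w)-P_0]\,{\rm d}\mu=R_0-P_0(1-P_0),
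$$

where we have used Eq. (11). Hence $(1-P_0)T_{\rm P}\le R_0$, which is Eq. (7).

### 6.5. Other linear estimators

Suppose that $P_0=0$. Consider any estimator $\sum_nb(\vec\theta_n,\Pi)\hat f_n$ with $\langle\sum_n|b|\rangle<\infty$ that has the same expectation as $\tilde f$ for all bounded fields. Its coefficients may be negative and need not sum to one.

By Eq. (9), $\langle b(\vec\theta,\Pi\cup\{\vec\theta\})\rangle=w_{\rm eff}(\vec\theta)$ almost everywhere. Jensen's inequality gives $\langle\sum_nb^2\rangle\ge1/\mathcal N_{\rm eff}$, with equality for $b=w_{\rm eff}$.

Equation (6) therefore limits what can be gained by changing the method. *No linear estimator with the same mean map can reduce $T_\sigma$ by more than a factor of two, or raise $\mathcal N_\sigma$ by more than $\delta_*$.*

## 7. Examples

We now take a constant density on the whole plane. The disk $|\vec\theta|\le a$ contains on average $m=\pi\rho a^2$ objects.

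### 7.1. Top-hat with faint wings

Consider

$$
w(\vec\theta)=\min\big\{1,\ \exp[(a^2-|\vec\theta|^2)/\epsilon]\big\} \tag{31}
$$

as $\epsilon\to0$. If the disk contains $N\ge1$ objects, their coefficients tend to $1/N$. If it is empty, the coefficient of the nearest object tends almost surely to one. Hence $T_0\to T_*(m)$.

In the same limit, $k(w)$ tends to $\langle1/(N+1)\rangle=A$ inside the disk and to $\exp(-\pi\rho|\vec\theta|^2)$ outside it. This limit has integral $mA+p=1$, so Scheffé's lemma applies as in Sect. 5. We obtain

$$
R_0\to mA^2+\int_m^\infty{\rm e}^{-2\xi}\,{\rm d}\xi=R_*(m).
$$

Every point of the curve (5) with $\mathcal N_{\rm eff}\ge2$ is thus approached, and both constants in Eq. (6) are sharp. The factor two corresponds to $a=0$, that is, to an ordinary Gaussian much narrower than the mean separation of the objects.

For the rest of the curve, take $w=\exp(-|\vec\theta|^2/\epsilon)$ inside the disk and $w=0$ outside. The same argument gives $T_0\to1-p$ and $R_0\to(1-p^2)/2$. Thus $\mathcal N_\sigma\to1$ and $\mathcal N_{\rm eff}\to2/(1+p)$, which can take any value between $1$ and $2$.

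### 7.2. Top-hat

For the plain top-hat, $\mathcal N_{\rm eff}=m/(1-p)$ and $\mathcal N_\sigma=(1-p)/(T_*-p)$. At $m=7$ these numbers are $7.006$ and $5.798$. Their difference, $1.21$, is already close to $\delta_*$.

### 7.3. Peak on a pedestal

Let $w=1$ inside the disk and $w=\epsilon^2\exp(-\epsilon|\vec\theta|^2)$ outside, so that $P_0=0$. As $\epsilon\to0$, the total weight outside the disk tends to zero in probability. The largest coefficient outside the disk also tends to zero, because $\sum_n\exp(-\epsilon|\vec\theta_n|^2)$ diverges.

The contribution of the pedestal to $T_0$ therefore vanishes in the limit, and so does its smaller contribution to $R_0$. We find

$$
T_0\to T_*-p=m-\tfrac34m^2+O(m^3),\qquad R_0\to mA^2=m-m^2+O(m^3).
$$

Letting $m\to0$ shows that the constant $1/4$ in Eq. (30) cannot be increased.

If $f$ is the indicator function of the disk, then $T_{\rm P}\to p(1-p)=m+O(m^2)$. The constant in Eq. (7) is thus sharp too.

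### 7.4. Power law

The weight $w=|\vec\theta|^{-\alpha}$, with $\alpha>2$, is not integrable, so $\mathcal N$ is not defined. It does satisfy Eq. (8). Here $Q\propto-s^{2/\alpha}$, and Eq. (12) gives $T_0=1-2/\alpha$, the known value for normalized stable weights (Pitman & Yor 1997).

To obtain $R_0$, let $S$ and $S'$ be independent with density $hY$. Then $k(z)=\langle1-{\rm e}^{-zS}\rangle$, and $-Q(S)$ is a unit exponential variable. Hence

$$
R_0=2+\langle Q(S+S')\rangle=2-2\int_0^1\big[u^{\alpha/2}+(1-u)^{\alpha/2}\big]^{2/\alpha}\,{\rm d}u .
$$

For $\alpha=4$ we find $\mathcal N_{\rm eff}\simeq2.65$. Equations (30) and (5) then require $0.41\le T_\sigma/\sigma^2\le0.62$, and the exact value is $1/2$.

## 8. Conclusions

We have determined how far the noise of a weighted mean can exceed the value suggested by its effective weight. For Poisson positions, weights satisfying Eq. (8), and uncorrelated errors of equal variance, our results are the following.

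1. The measurement variance satisfies $T_\sigma\le\sigma^2F(1/\mathcal N_{\rm eff})$, and this envelope is exact.
2. For $\mathcal N_{\rm eff}\ge2$, the envelope is traced by top-hat averages that use the nearest object when the top-hat is empty.
3. The number $\sigma^2/T_\sigma$ is at least $\mathcal N_{\rm eff}/2$ and at least $\mathcal N_{\rm eff}-\delta_*$, where numerically $\delta_*\simeq1.266$. Both constants are sharp.
4. The known lower limit on $T_\sigma$ can be raised by the second-order term of Eq. (30), whose coefficient is sharp.
5. The Poisson noise of a bounded field is at most its squared range divided by $\mathcal N_{\rm eff}$, again with a sharp constant.
6. If $P_0=0$, no linear estimator with the same mean map gains more than $\delta_*$ objects over the weighted mean.

These statements concern the variance at one point of the map. We have not treated clustered positions, and we do not claim that Eq. (30) is the exact lower envelope at finite $\mathcal N_{\rm eff}$.

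## Appendix A: The reference curve

Let $N$ be a Poisson variable of mean $m$, and let $\chi$ be the indicator of $N\ge1$. Then $A=\langle1/(N+1)\rangle$, and

$$
A-p=\Big\langle\frac\chi{N+1}\Big\rangle,\qquad1-A=\Big\langle\frac{N\chi}{N+1}\Big\rangle,\qquad T_*-A=\Big\langle\frac\chi{N(N+1)}\Big\rangle , \tag{A.1}
$$

where the terms with $N=0$ are omitted. In particular, $0<A-p\le\min(A,1-A)$ and $T_*>A$.

*Equation (15).* Direct differentiation gives $A'=(p-A)/m$. Since $R_*=(1-p)A+p^2/2$ and $1-p=mA$, we obtain

$$
R_*'=pA+A(p-A)-p^2=-(A-p)^2 .
$$

Expanding $\lambda_*^2-2r_*$ also gives $(A-p)^2$. Finally, for a bounded function $g$, the derivative of $\langle g(N)\rangle$ is $\langle g(N+1)-g(N)\rangle$. Hence $t_*'=T_*-A=\lambda_*-t_*$.

*Equation (16).* We have $r_*'/\lambda_*'=m(A-p)$ and $2r_*=mA(1+p-2A)$. Therefore

$$
\lambda_*r_*'/\lambda_*'-2r_*=m\,(A^2-p).
$$

This is non-negative, because $A/\sqrt p=\sinh(m/2)/(m/2)\ge1$. The second inequality reads $(1-A)(T_*-A)\ge(A-p)^2$, which is the Cauchy–Schwarz inequality applied to Eq. (A.1).

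*Equation (17).* Integration by parts gives $\int U_m{\rm e}^{-\xi}\,{\rm d}\xi=1-A$ and $\int U_m^2{\rm e}^{-\xi}\,{\rm d}\xi=1-2\lambda_*/m$. It remains to note that $\lambda_*+\lambda_*'=1-\lambda_*/m$.

*The bound $\delta_*\le2$.* Where $R_*\ge1/4$, Sect. 6.1 gives $\delta\le1/(2R_*)\le2$.

Where $R_*\le1/4$, we have $m>2$ and hence $A<1/2$. It follows that $2R_*-p\ge2(A-p)$. We also have $A-R_*\le pA$. Put $q=1-2R_*\ge1/2$ and $G=R_*/q$. Then

$$
q^2\,(G'+G-A)=q\,(R_*-A+2AR_*)-(A-p)^2\ge qA\,(2R_*-p)-(A-p)^2\ge0 .
$$

Since $T_*'+T_*=A$, the function ${\rm e}^m(G-T_*)$ is non-decreasing in this range. It is non-negative at $R_*=1/4$, by Sect. 6.1. Hence $T_*\le G$, which is equivalent to $\delta\le2$.
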